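# Aligned or Inverted? The Patch-Decoding Maps That Training Selects in ViTs with Small Residual Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding the patch tokens of a vision transformer (ViT) with its output head usually highlights the object in classifiers and the background in contrastive encoders. Schaffer et al. (2026) documented this split and showed, in a toy model, that optimality does not determine it. We determine what training selects for pre-norm ViTs with a zero class token, trained by gradient descent with weight decay, in the limit of small residual branches. For any depth, bounded data and analytic loss, the trained head is given by an explicit polar decomposition, provided the width exceeds the output dimension and a rank condition holds. We evaluate this formula for bias-free ViTs with at least two blocks and a frozen embedding, on synthetic images made of orthogonal regions of which the object is the largest. From almost every initialization in any fixed ball, cross-entropy training yields an aligned map on every image and at every layer, for every weight decay below the collapse threshold. Training with a stabilized large-batch contrastive loss, at a logit scale below an explicit bound, yields an inverted map once weight decay is small. In this setting the query, key and MLP weights vanish in the limit, and the inversion is caused by the normalization inside the blocks. Finally, for fixed attention and scalar value matrices of any size, positive values never beat mean pooling on these images, whereas deep networks with suitable negative values do.

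## 1 Introduction

Logit Lens (nostalgebraist, 2020) reads a hidden state by passing it through the output head of the model. In a ViT, applying the head to every patch token produces a map of class scores over the image (Vilas et al., 2023). The map is *aligned* when the object scores higher than the background, and *inverted* when it scores lower.

Schaffer et al. (2026) measured these maps across many pretrained models. In their main comparison, 19 of 25 classifiers are aligned and all 26 contrastive encoders are inverted. They also constructed a one-layer toy model that computes an optimal classifier with either type of map. Their construction shows that both regimes are possible, and they leave open which one training reaches. In particular, it does not say why an objective that never decodes a patch should reliably make the object's patches score *against* the caption.

In this paper, we answer this question in the limit of small residual branches, with weight decay and a class token that starts at zero. To leading order, one can rotate everything the blocks write, and counter-rotate the head, without changing the objective. Such a rotation changes the map freely. The symmetry is broken at the next order, because later blocks read what earlier blocks wrote. We show that this small effect fixes the head completely, under a rank condition, and we give the head in closed form (Theorem 1).

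We then solve the training problem for bias-free ViTs with a frozen embedding, on symmetric synthetic data. When the object is the largest of several orthogonal regions, classifiers become aligned (Theorem 2). Contrastive encoders with small weight decay and a moderate logit scale become inverted (Theorem 3 and Corollary 1). Both conclusions hold from almost every initialization in a fixed ball.

The mechanism is simple. An attention layer with query-independent weights adds the same vector to the class token and to every patch. Patches that agree with this vector become longer, so the next normalization gives them *less* weight. Adding the current estimate of the object therefore makes the output larger but less focused on the object. Adding its negative makes the output smaller but more focused. A classifier that already separates the data benefits from a larger output. A cosine loss benefits from a better direction, so its class token comes to hold minus the object, and the head learns the minus sign. The same head then decodes the object's patches negatively. For scalar value matrices, we show that this advantage of negative feedback persists beyond the small-scale limit (Theorem 4).

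## 2 Related work

**Patch misalignment in CLIP.** Reversed similarity maps in CLIP (Radford et al., 2021) were reported by Li et al. (2023), and modifying the last attention block is a standard way to obtain usable maps (Zhou et al., 2022). Recent explanations include the use of background patches as shortcuts (Shi et al., 2026) and weak gradient signals at object tokens (Lee and Choi, 2026). These accounts rest on experiments and heuristic arguments. The closest theorem is that of Schaffer et al. (2026), whose weights are chosen by hand. We take their question, their regimes and their comparison of supervised with contrastive synthetic data as our starting point. We are not aware of an earlier proof that the two objectives lead gradient descent to opposite regimes.

**Normalization and the sign of attention.** Trockman and Kolter (2023) observed a negative diagonal in the value–output products of trained ViTs. Our inverted solutions have this sign. Normalized attention has been related to the power method by Li and Altafini (2026) and Wu et al. (2026), where attention multiplies by a matrix and normalization rescales the result. Here, the power step comes from the derivative of the normalization itself, and it requires a negative sign.

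**Tools.** We use several known ideas. Weight decay balances a factorization and induces a nuclear norm (Srebro et al., 2004), and a spare dimension turns second-order stationarity into a global certificate (Bach et al., 2008). Restricting a perturbation to an orbit of the unperturbed problem is classical (Ambrosetti and Malchiodi, 2006). Convergence of gradient descent follows from Absil et al. (2005) and Lee et al. (2019). The iteration in Theorem 4 is a smoothed relative of the algorithm of Weiszfeld (1937).

## 3 Explainability of trained vision transformers

### 3.1 Definitions

**The network.** An image is embedded as patch tokens $x_1,\dots,x_N\in\mathbb R^d$, and the class token $x_0=0$ is prepended. Let $X$ be the matrix with these columns. We write

$$\nu(x)=\frac{x}{\sqrt{1+|x|^2}}$$

for RMS normalization, in units where its stabilizing constant is 1. A network with $M$ sublayers computes

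$$X^0=X,\qquad X^t=X^{t-1}+\varepsilon\,O_t\Phi_t(X^{t-1}),\qquad f_\varepsilon=\varepsilon^{-1}W\nu(x_0^M). \tag{1}$$

The head is $W\in\mathbb R^{K\times d}$, and we assume $K<d$ throughout. The map $\Phi_t$ computes the features of sublayer $t$, such as the outputs of attention heads or the hidden layer of an MLP, and $O_t$ writes them to the residual stream. The embedding and the maps $\Phi_t$ may have further trainable parameters. We require only that they be real analytic in the tokens, the parameters and the image. This covers softmax, GELU and stabilized normalization layers.

The constant $\varepsilon$ is a fixed residual scale, as in LayerScale (Touvron et al., 2021). The factor $\varepsilon^{-1}$ keeps the output of order one. The weights are not linearized around their initialization.

**Training.** Let $\omega$ collect all trainable parameters. The objective is

$$\mathcal L_\varepsilon(\omega)=\mathbb E\,\ell(f_\varepsilon,y)+\tfrac\lambda2|\omega|^2,\qquad\lambda>0. \tag{2}$$

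The data have compact support, and $\ell$ is analytic and bounded below on that support. The objective extends analytically to $\varepsilon=0$. We call a point *stable* if the gradient vanishes and the Hessian is positive semidefinite. A *trained limit* is a limit of stable points of $\mathcal L_{\varepsilon_i}$ along a sequence $\varepsilon_i\downarrow0$.

**Proposition 1 (What gradient descent reaches).** *Fix $\lambda$ and a ball of initializations. There is $\eta_0>0$ such that, for every $\varepsilon\in(0,1]$ and every constant step size below $\eta_0$, gradient descent converges to a stable point from almost every initialization in the ball. These stable points are uniformly bounded. Their distance from the set of trained limits tends to zero uniformly as $\varepsilon\to0$.*

We say that *training yields* a property if, for every such ball, all these stable points have the property once $\varepsilon$ is small enough.

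**Scores.** For a classifier with one-hot label $y$, the score of patch $n$ at sublayer $t$ is $\langle y,W\nu(x_n^t)\rangle$. For a contrastive encoder, it is the cosine between $W\nu(x_n^t)$ and the embedding of the object's prompt. Following Schaffer et al. (2026), let $\mathcal S_{\rm obj}$ and $\mathcal S_{\rm bg}$ be the mean scores on the object and on the background. A map is aligned if $\mathcal S_{\rm obj}>\mathcal S_{\rm bg}$, and inverted if $\mathcal S_{\rm obj}<\mathcal S_{\rm bg}$.

### 3.2 The head selected by training

At $\varepsilon=0$, the output is

$$f=\sum_tB_t\Phi_t(X)_0,\qquad B_t=WO_t,$$

where the subscript 0 selects the class-token column. The output depends only on the products $B_t$, whereas the map depends on $W$ itself. Define

$$r=-\nabla_f\ell(f,y),\qquad \Gamma_t=\nabla_X\langle r,B_t\Phi_t(X)_0\rangle,$$

with $r$ held fixed in the second gradient. Set

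$$H=\Big(\sum_tB_tB_t^\top\Big)^{1/4},\qquad G=\sum_{j<t}\mathbb E\big[B_j\Phi_j(X)\,\Gamma_t^\top\big]. \tag{3}$$

The matrix $G$ correlates what one sublayer writes with what a later sublayer would benefit from reading. Neither $H$ nor $G$ depends on how $B_t$ is split into $W$ and $O_t$. We write $A^+$ for the pseudoinverse, and $\operatorname{polar}(A)$ for the matrix obtained by setting all nonzero singular values of $A$ to 1.

**Theorem 1 (The trained head).** *Every trained limit with $\operatorname{rank}G=\operatorname{rank}H$ satisfies*

$$W=H\operatorname{polar}(H^+G). \tag{4}$$

Every token equals $x_n+O(\varepsilon)$ at every sublayer, so (4) gives the limiting logit map at all depths. Although the symmetry is broken only at order $\varepsilon$, its effect on the head is of order one. All proofs are in Appendix A.

## 4 Controlled explainability analysis

### 4.1 Setting

**Architecture.** A *plain ViT* has a frozen embedding and $L\ge2$ blocks without biases. Each block consists of an attention sublayer with $h$ heads, followed by an MLP:

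$$x_n\leftarrow x_n+\varepsilon\sum_{i=1}^hW_V^i\sum_{n'=0}^NA^i_{nn'}\nu(x_{n'}),\qquad A^i_{nn'}\propto p_{n'}\,e^{\langle W_Q^i\nu(x_n),\,W_K^i\nu(x_{n'})\rangle},$$

$$x_n\leftarrow x_n+\varepsilon\,W_2\operatorname{GELU}(W_1\nu(x_n)).$$

Each head has one $d\times d$ value–output matrix $W_V^i$. The blocks have separate weights, and all these matrices are trained together with $W$. The probability vector $p$ has positive entries and is a frozen attention prior, which may depend on the image. Uniform $p$ gives standard attention.

With $\rho_n=(1+|x_n|^2)^{-1/2}$, define

$$m=\sum_np_n\nu(x_n),\qquad J=\sum_np_nD\nu(x_n)=\kappa I-\Lambda,$$

$$\kappa=\sum_np_n\rho_n,\qquad\Lambda=\sum_np_n\rho_n^3\,x_nx_n^\top.$$

Adding a small vector $c$ to every token changes the pooled feature $m$ by $Jc$. The matrix $J$ is positive definite, and $\Lambda$ is a weighted second moment of the patches.

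**Proposition 2 (Reduction).** *For any data and loss as in Sec. 3.1, every trained limit of a plain ViT has zero query, key and MLP weights, and $f=Bm$ for a matrix $B$. With $Z=\mathbb E[rm^\top]$ and $\bar\lambda=\lambda/\sqrt{Lh}$, all value matrices equal $W^\top Z/\lambda$, and*

$$\|Z\|_{\rm op}\le\bar\lambda,\qquad\langle Z,B\rangle=\bar\lambda\|B\|_*, \tag{5}$$

$$H=(Lh)^{-1/4}(BB^\top)^{1/4},\qquad G=\frac{L-1}{2L}\,\mathbb E\big[Bm\,r^\top BJ\big]. \tag{6}$$

*If $\ell$ is convex in $f$, then $B$ minimizes $\mathbb E\,\ell(Bm,y)+\bar\lambda\|B\|_*$.*

Thus, for a convex loss and under the rank condition, the trained map can be predicted from one convex problem. Let $\lambda_c$ be $\sqrt{Lh}$ times the value of $\|Z\|_{\rm op}$ at $B=0$. We call it the *collapse threshold*, since (5) excludes the zero output when $\lambda<\lambda_c$.

**Data construction.** From now on, $K\ge2$ and the patches lie in the first $K$ coordinates. We identify $K\times K$ matrices with $K\times d$ matrices padded by zeros.

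A *layout* consists of the prior $p$ and a partition of the patches into nonempty regions $0,\dots,R$, where $1\le R<K$. Region 0 is the object. Let $k_j$ be the total weight of region $j$ under $p$, and let $k=(k_0,\dots,k_R)$. We assume

$$k_0>k_j\qquad\text{for all }j\ge1.$$

For standard attention, this says that the object is the largest region. It may still cover a small part of the image. The layout is drawn from an arbitrary finitely supported distribution.

In a *region image*, every patch of region $j$ equals $s\theta_j$. Here $s>0$ is fixed, and $\theta_0,\dots,\theta_R$ are orthonormal and independent of the layout. All patches have the same norm, so no effect below comes from a norm difference between object and background.

- In the *supervised* dataset, the $\theta_j$ are uniformly random distinct standard basis vectors, and the label is $y=\theta_0$.
- In the *contrastive* dataset, they form a uniformly random orthonormal frame. The prompt embedding is $\theta_0$. Given the layout and the frame, the caption $y$ has mean $a\theta_0$, for a constant $a>0$.

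**Losses.** Classifiers use cross-entropy. Contrastive encoders use

$$\ell(f,y)=-\langle y,\nu(f)\rangle+\tfrac\gamma2|\nu(f)|^2,\qquad\gamma\ge0. \tag{7}$$

For $\gamma=0$, this is a stabilized cosine loss. If captions have marginal law $\mathcal N(0,I/K)$ and the logit scale is $\tau=\gamma K>0$, then

$$\tau\ell=-\tau\langle y,\nu(f)\rangle+\log\mathbb E_{y'}e^{\tau\langle y',\nu(f)\rangle}.$$

This is the large-batch limit of the image-to-text InfoNCE loss, up to an additive constant. Since (7) is affine in $y$, we replace $y$ by its conditional mean given the image, and require only that this mean be bounded.

### 4.2 Aligned-explainability of classifiers

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$.

**Theorem 2 (Classifiers align).** *Train a plain ViT with cross-entropy on supervised region images, with any $0<\lambda<\lambda_c$. There is $w>0$ such that every trained limit has $W=w\Pi$. Training yields a network that classifies every image correctly and is aligned on every image at every layer.*

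### 4.3 Inverted-explainability of contrastive encoders

The contrastive result holds for more general data than region images. Assume that $m\ne0$ almost surely, and that the law of $(X,p,y)$ is unchanged when one orthogonal transformation of $\mathbb R^K$ is applied to all patches and to $y$. Write $\hat m=m/|m|$ and $P=I-\hat m\hat m^\top$. By symmetry,

$$\mathbb E[y\mid m]=\varphi(|m|)\,\hat m$$

for a scalar function $\varphi$. Define

$$D(\beta)=\mathbb E\big\langle D\nu(\beta m)\,(y-\gamma\nu(\beta m)),\,Jm\big\rangle,\qquad\Delta=\mathbb E\langle y,P\Lambda\hat m\rangle.$$

The quantity $\Delta$ is positive when a small power-iteration step with $\Lambda$ turns the pooled feature toward the caption, on average.

**Theorem 3 (The regime of a contrastive encoder).** *Train a plain ViT with the loss (7) on such data. Assume that $\varphi(|m|)>\gamma$ almost surely, and that $0<\lambda<\lambda_c$. Every trained limit has $B=\beta I$, where $\beta=\beta(\lambda)$ decreases continuously from $\infty$ to 0 as $\lambda$ increases from 0 to $\lambda_c$. If $D(\beta)\ne0$, then*

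$$W=\operatorname{sign}(D(\beta))\,(Lh)^{-1/4}\sqrt\beta\;I. \tag{8}$$

*Moreover, $D(0)=\mathbb E\langle y,Jm\rangle$, and $\beta D(\beta)\to-\Delta$ as $\beta\to\infty$. In particular, if $\Delta>0$ and $\lambda$ is small enough, then $W$ is a negative multiple of the identity.*

The condition $\varphi>\gamma$ bounds the logit scale in terms of how well the pooled feature predicts the caption. The loss (7) is not convex, so the proof must also exclude every stable point at which $B$ is not scalar.

**Corollary 1 (Contrastive encoders invert).** *Consider contrastive region images, with $\gamma<ak_0/|k|$ for every layout. There are $0<\lambda_1\le\lambda_2<\lambda_c$ such that:*

1. *If $\lambda<\lambda_1$, training yields a network that is inverted on every image at every layer. As $\varepsilon\to0$, $\mathcal S_{\rm obj}\to-1$ and $\mathcal S_{\rm bg}\to0$.*
2. *If $\lambda_2<\lambda<\lambda_c$, training yields a network that is aligned on every image at every layer.*

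**Why the objectives differ.** In the contrastive setting, suppose that $\kappa$ is the same for all images. Then (5) gives

$$D=\kappa K\bar\lambda-\mathbb E\langle r,\Lambda m\rangle.$$

The first term favors alignment. It measures how much the loss gains from a larger output. The second term favors inversion when sharpening the pooled feature is useful. For the cosine loss, the first term becomes negligible relative to the second as weight decay decreases. For cross-entropy on region images, the gain from a larger output wins on every image, which is the content of (13) below.

Both normalization and depth are needed. Without normalization inside the blocks, $J=I$ and $D=K\bar\lambda>0$, so the same proof gives alignment. With a single block, negating $W$, all $W_V^i$, $W_1$ and $W_2$ preserves the objective exactly and negates the map of the embedded patches. A sign-symmetric initialization then makes the two regimes equally likely at that layer.

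**The effect of the data.** The criterion also applies when the object is noisy and its norm differs from that of the background. Take uniform $p$ and a uniformly random orthonormal frame $\theta_0,\dots,\theta_N$, with $K\ge N+1$. Let the $n_o<N$ object patches be

$$x_n=s_o\big(\sqrt\zeta\,\theta_0+\sqrt{1-\zeta}\,\theta_n\big),\qquad 0<\zeta\le1,$$

and let the other patches be $x_n=s_b\theta_n$, with $s_o,s_b>0$. Captions again have mean $a\theta_0$.

**Corollary 2 (A threshold in the object-to-background ratio).** *Assume $\gamma<a\langle\theta_0,\hat m\rangle$, whose right side is a constant. For all small enough $\lambda$, training yields inverted maps if*

$$\big(1+(n_o-1)\zeta\big)\frac{s_o^2}{(1+s_o^2)^{3/2}}>\frac{s_b^2}{(1+s_b^2)^{3/2}},$$

*and aligned maps if the reverse strict inequality holds.*

For large token norms, the condition for inversion becomes $s_o/s_b<1+(n_o-1)\zeta$. The synthetic contrastive models of Schaffer et al. (2026) also pass from inverted to aligned as the object-to-background ratio rises from low values. The corollary does not reproduce the location of that transition, or the second inverted phase that they observe at high ratios.

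## 5 Theoretical analysis of a deep toy model

At small residual scale, the two signs differ only slightly in loss. We now show that the difference can be large. Consider a deep pre-norm version of the scalar-value toy model of Schaffer et al. (2026). It has attention weights $p$, no MLP, $\varepsilon=1$, and value matrix $v_tI$ in layer $t$. Every token then receives the same update, and the class token follows

$$c_0=0,\qquad c_t=c_{t-1}+v_t\sum_np_n\nu(x_n+c_{t-1}). \tag{9}$$

On a region image, mean pooling has cosine $k_0/|k|$ with the object direction. We use cosine scores below.

**Theorem 4 (The advantage of negative values).** *For every region image:*

1. *If all $v_t\ge0$, not all zero, and $W=I$, then the map is aligned at every layer. The output has cosine at most $k_0/|k|$ with $\theta_0$, regardless of the depth and the sizes of the $v_t$.*
2. *If all $v_t=-v$ with $0<v\le1$, and $W=-I$, then the map is inverted at every layer. As the depth grows, the cosine of the output with $\theta_0$ converges to a value strictly larger than $k_0/|k|$. If $k_0>1/2$, this value tends to 1 as $s\to\infty$.*

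Our results have limitations. Theorems 1–3 describe training to convergence, with $\varepsilon\to0$ at fixed weight decay. We do not quantify how small $\varepsilon$ must be or how long training takes. Theorem 1 allows active attention and MLPs, but Theorems 2 and 3 concern a setting in which those weights vanish. They also use symmetric data and frozen embeddings, and Theorem 3 relies on the stabilizer in the output normalization. Theorem 4 removes the small scale, but compares two families of weights and does not analyze training. We therefore prove a mechanism for the observed split. We do not prove that it is the dominant mechanism in pretrained CLIP models, and we do not explain the few pretrained classifiers that are inverted.

## 6 Conclusion

In the limit of small residual branches, and under a rank condition, training fixes the head of a ViT through the interaction between its sublayers. For plain ViTs on region images, the resulting formula gives aligned classifiers and, at small weight decay and moderate logit scale, inverted contrastive encoders. In that setting, inversion is how the network uses normalization to focus on the object. Determining the sign at finite residual scale, with learned attention active, remains open.

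## A Details on the theoretical analysis

### A.1 Proof of Proposition 1 (What gradient descent reaches)

Set $u_\varepsilon=\sum_tO_t\Phi_t(X^{t-1})_0$. Since $x_0=0$, we have $x_0^M=\varepsilon u_\varepsilon$, and hence

$$f_\varepsilon=\frac{Wu_\varepsilon}{\sqrt{1+\varepsilon^2|u_\varepsilon|^2}}. \tag{10}$$

This expression is analytic also at $\varepsilon=0$. The data have compact support, so $\mathcal L_\varepsilon(\omega)$ is jointly analytic in $(\varepsilon,\omega)$.

We use two published results.

- (Absil et al., 2005.) Let $F$ be analytic and let $(\omega_i)$ be bounded. Suppose that $F(\omega_i)-F(\omega_{i+1})\ge\sigma|\nabla F(\omega_i)|\,|\omega_{i+1}-\omega_i|$ for some $\sigma>0$, and that $F(\omega_{i+1})=F(\omega_i)$ implies $\omega_{i+1}=\omega_i$. Then $(\omega_i)$ converges.
- (Lee et al., 2019.) Let $F$ be $C^2$ with $\|\nabla^2F\|_{\rm op}\le b$, and use a step size below $1/b$. The initializations from which gradient descent converges to a critical point with a negative Hessian eigenvalue have measure zero.

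Let $c$ be the maximum of $\mathcal L_\varepsilon$ over the closed ball of initializations and over $\varepsilon\in[0,1]$. The loss is bounded below and $\lambda>0$, so all sets $\{\mathcal L_\varepsilon\le c\}$ lie in one ball $\{|\omega|\le R'\}$. Multiply $\mathcal L_\varepsilon$ by a smooth, compactly supported cutoff that equals 1 for $|\omega|\le R'+2$. The Hessian of the product is bounded by some $b$, uniformly in $\varepsilon$.

Choose $\eta_0\le1/b$ so that steps from $\{|\omega|\le R'\}$ have length at most 1. A step of size $\eta<\eta_0$ from the sublevel set decreases the objective by at least $\frac\eta2|\nabla\mathcal L_\varepsilon|^2$. The iterates therefore stay in the sublevel set, where the cutoff has no effect. By the first result they converge, necessarily to a critical point. By the second, this point is stable for almost every initialization.

If the last claim of the proposition failed, there would be bounded stable points, with $\varepsilon_i\to0$, at a fixed distance from all trained limits. A subsequence would converge to a trained limit, which is a contradiction. ∎

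### A.2 Proof of Theorem 1 (The trained head)

We use the following elementary fact twice.

**Lemma 1 (Stability under rotations).** *Suppose that $\operatorname{tr}(AT)=0$ and $\operatorname{tr}(A^2T)\le0$ for every skew-symmetric $A$. Then $T$ is symmetric, and any two of its eigenvalues, counted with multiplicity, have a nonnegative sum.*

*Proof.* The first condition gives symmetry. For orthonormal eigenvectors $u,v$, take $A=uv^\top-vu^\top$. Then $-A^2=uu^\top+vv^\top$, and the second condition gives the claim. ∎

Let $\omega_i\to\omega$, where $\omega_i$ is stable for $\mathcal L_{\varepsilon_i}$. By continuity of the first two derivatives, $\omega$ is stable for $\mathcal L_0$.

**Step 1: the first-order term.** From (1),

$$X^{t-1}=X+\varepsilon\sum_{j<t}O_j\Phi_j(X)+O(\varepsilon^2).$$

The denominator of (10) is $1+O(\varepsilon^2)$. The chain rule therefore gives, at any parameter value,

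$$\partial_\varepsilon\mathcal L_\varepsilon\big|_{\varepsilon=0}=-\operatorname{tr}T,\qquad T=\sum_{j<t}\mathbb E\big[O_j\Phi_j(X)\,\Gamma_t^\top\big]. \tag{11}$$

Note that $WT=G$.

**Step 2: stability along the symmetry.** For an orthogonal $d\times d$ matrix $Q$, let $Q\cdot\omega$ replace $W$ by $WQ^\top$ and every $O_t$ by $QO_t$. This preserves $B_t$, $r$, $\Gamma_t$ and $\mathcal L_0$, and replaces $T$ by $QT$. For skew-symmetric $A$, set

$$g_i(\alpha)=\frac{\mathcal L_{\varepsilon_i}(e^{\alpha A}\cdot\omega_i)-\mathcal L_0(e^{\alpha A}\cdot\omega_i)}{\varepsilon_i}.$$

The subtracted term does not depend on $\alpha$. Stability of $\omega_i$ thus gives $g_i'(0)=0$ and $g_i''(0)\ge0$.

The function $(\mathcal L_\varepsilon-\mathcal L_0)/\varepsilon$ extends smoothly to $\varepsilon=0$. By (11), $g_i$ and its first two derivatives converge to those of $-\operatorname{tr}(e^{\alpha A}T)$, with $T$ evaluated at $\omega$. Hence $T$ satisfies the assumptions of Lemma 1.

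**Step 3: balance.** Let $Z_t=\mathbb E[r\,\Phi_t(X)_0^\top]$. Stationarity of $\mathcal L_0$ reads

$$\lambda O_t=W^\top Z_t,\qquad\lambda W=\sum_tZ_tO_t^\top.$$

It follows that

$$W^\top W=\sum_tO_tO_t^\top,\qquad(WW^\top)^2=\sum_tB_tB_t^\top. \tag{12}$$

Thus $H=(WW^\top)^{1/2}$. We can write $W=HU$, where $U=H^+W$ and $U^\top U$ is the orthogonal projection onto the range of $W^\top$.

**Step 4: the polar factor.** The range of every $O_t$, and hence that of $T$, lies in the range of $W^\top$. This space has dimension at most $K<d$, so $T$ has a zero eigenvalue. Lemma 1 now implies $T\succeq0$.

We have $H^+G=UT$ and $(UT)^\top(UT)=T^2$. Therefore

$$\operatorname{polar}(H^+G)=UTT^+.$$

Since $W$ is injective on the range of $W^\top$, we have $\operatorname{rank}T=\operatorname{rank}G$. Under the rank condition, $T$ and $W^\top$ thus have the same range, so $UTT^+=U$. This proves (4). ∎

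### A.3 Proof of Proposition 2 (Reduction)

**Step 1: the leading-order network.** At $\varepsilon=0$, every sublayer sees the class token $\nu(0)=0$. Its query is zero, so it attends with weights $p$. Its MLP features are also zero. Hence $f=Bm$, where $B$ is $W$ times the sum of all $Lh$ value matrices.

The query, key and MLP weights enter $\mathcal L_0$ only through weight decay, so they vanish at a critical point. Stationarity in the remaining weights shows that all value matrices equal a common $V$, with

$$\lambda V=W^\top Z,\qquad\lambda W=Lh\,ZV^\top,\qquad B=Lh\,WV.$$

By (12), $W^\top W=Lh\,VV^\top$ and $(WW^\top)^2=BB^\top/(Lh)$. This gives the formula for $H$. It also gives

$$\langle Z,B\rangle=\lambda Lh|V|^2=\lambda|W|^2=\bar\lambda\|B\|_*.$$

**Step 2: the operator norm.** Choose a unit vector $\xi\in\ker W$. By balance, $V^\top\xi=0$. For unit vectors $u,v$, replace $W$ by $W+\alpha u\xi^\top$, and every value matrix by $V+\alpha\xi v^\top/\sqrt{Lh}$. Then $B$ changes by $\alpha^2\sqrt{Lh}\,uv^\top$, and $\mathcal L_0$ changes by

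$$\alpha^2\big(\lambda-\sqrt{Lh}\,u^\top Zv\big)+O(\alpha^4).$$

Stability implies $\|Z\|_{\rm op}\le\bar\lambda$, which completes (5). These conditions say that $Z\in\bar\lambda\,\partial\|B\|_*$. Since $-Z$ is the gradient of $\mathbb E\,\ell(Bm,y)$, they imply global optimality when the loss is convex.

**Step 3: the matrix $G$.** With zero queries and keys, every head outputs $m$ at every token, for every input $X$. Each attention sublayer therefore has

$$B_t\Phi_t(X)=\frac{Bm\,\mathbf 1^\top}{L},\qquad\Gamma_t\mathbf 1=\frac{JB^\top r}{L}.$$

The MLP sublayers have $B_t=0$. Summing over the $\binom L2$ pairs of attention sublayers gives (6). ∎

When the patches lie in $\mathbb R^K$, the last $d-K$ columns of $Z$ and $B$ vanish. The same holds for $G$, since $J$ preserves $\mathbb R^K$. We may therefore work with $K\times K$ matrices below.

### A.4 Proof of Theorem 2 (Classifiers align)

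**Step 1: the matrix $B$.** We have $r=y-\pi$, where $\pi=\operatorname{softmax}(f)$. Hence $\Pi r=r$, and stationarity gives $\Pi W=W$ and $\Pi B=B$.

Cross-entropy is strictly convex modulo constant vectors. Any two minimizers $B,B'$ of the convex problem in Proposition 2 thus satisfy $\Pi(B-B')m=0$ almost surely. For a fixed layout, $m$ ranges over all permutations of a nonconstant vector with nonzero sum. These vectors span $\mathbb R^K$, so $\Pi B$ is unique.

The problem is invariant under conjugation by permutation matrices. Hence $B$ commutes with all of them, and $B=\beta\Pi$ for a unique $\beta$. Since $\lambda<\lambda_c$, we have $\beta\ne0$.

Index the region weights by class, with $k_c=0$ for absent classes and $k_y$ the weight of the object. With $\rho=(1+s^2)^{-1/2}$,

$$m=\rho s\,(k_c)_{c=1}^K,\qquad\Lambda=\rho^3s^2\operatorname{diag}(k_c),\qquad r=\sum_c\pi_c\,(y-e_c).$$

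In particular, $\langle r,m\rangle>0$. By (5), $\beta\,\mathbb E\langle r,m\rangle>0$, so $\beta>0$. The true class has the strictly largest logit on every image.

**Step 2: the sign of $G$.** By (6), $G$ is a positive multiple of $\mathbb E[\Pi m\,r^\top J]$. This matrix commutes with permutations and is fixed by left multiplication by $\Pi$. It is therefore a multiple of $\Pi$.

Let $\bar k=\sum_ck_c/K$. The trace of the matrix is the expectation of

$$\langle r,J\Pi m\rangle=\rho s\sum_c\pi_c\,(k_y-k_c)\big(\kappa-\rho^3s^2(k_y+k_c-\bar k)\big). \tag{13}$$

For every incorrect class $c$, we have $k_y>k_c$ and $k_y+k_c\le1$. Also, $\rho^3s^2<\rho\le\kappa$. All terms with an incorrect class are therefore positive, so $G$ is a positive multiple of $\Pi$.

Both $G$ and $H$ have rank $K-1$. Theorem 1 gives $W=w\Pi$, with $w=(Lh)^{-1/4}\sqrt\beta$.

**Step 3: the maps.** In the limit, object patches score $w\rho s(1-1/K)$ and background patches score $-w\rho s/K$. On bounded parameter sets, $x_n^t=x_n+O(\varepsilon)$ uniformly over images and sublayers. By Proposition 1, the score gap and the classification margin stay positive on the finitely many images once $\varepsilon$ is small. ∎

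### A.5 Proof of Theorem 3 (The regime of a contrastive encoder)

Write $q=1+|Bm|^2$ and $\chi=\varphi(|m|)/|m|>0$. Conditioning on $m$, the leading-order risk is

$$\mathcal R(B)=\mathbb E\Big[-\chi\,q^{-1/2}\,m^\top Bm+\frac\gamma2\big(1-q^{-1}\big)\Big],\qquad Z=-\nabla\mathcal R(B). \tag{14}$$

Throughout this proof, $m_i$ denotes a coordinate of $m$ in an orthonormal basis. The law of $m$ is the same in every such basis.

**Step 1: an identity.** In an eigenbasis of $B^\top B$, we have $q=1+\sum_i\sigma_i^2m_i^2$, where the $\sigma_i$ are the singular values of $B$. Apply $m_1\partial_2-m_2\partial_1$ to $m_1m_2q^{-\alpha}$. The result has mean zero on every circle about the origin in the $(m_1,m_2)$ plane. Hence, for $g=\chi$ or $g=1$,

$$\mathbb E\big[g\,q^{-\alpha}(m_2^2-m_1^2)\big]=2\alpha(\sigma_1^2-\sigma_2^2)\,\mathbb E\big[g\,q^{-\alpha-1}m_1^2m_2^2\big]. \tag{15}$$

The same identity holds for any pair of coordinates.

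**Step 2: $B$ is symmetric, with at most one negative eigenvalue.** Set

$$C=\mathbb E\big[\chi\,q^{-1/2}mm^\top\big]\succ0.$$

For a skew-symmetric $K\times K$ matrix $A$, replacing $W$ by $e^{\alpha A}W$ preserves $q$ and the weight decay. Along this curve, $\mathcal L_0$ equals a constant minus $\operatorname{tr}(e^{\alpha A}BC)$. By stability and Lemma 1, $BC$ is symmetric and has at most one negative eigenvalue.

By sign symmetry, $C$ is diagonal in the eigenbasis of $B^\top B$. Its entries $C_i$ are equal when the $\sigma_i$ are equal. If $\sigma_1>\sigma_2$, then (15) with $\alpha=1/2$ gives

$$\begin{aligned}
\sigma_1C_1-\sigma_2C_2&=\frac{\sigma_1-\sigma_2}2(C_1+C_2)-\frac{\sigma_1+\sigma_2}2(C_2-C_1)\\
&=\frac{\sigma_1-\sigma_2}2\,\mathbb E\Big[\chi q^{-3/2}\Big((m_1^2+m_2^2)\,q-(\sigma_1+\sigma_2)^2m_1^2m_2^2\Big)\Big]>0.
\end{aligned}$$

The last inequality follows from the Cauchy–Schwarz bound

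$$(m_2^2+m_1^2)(\sigma_1^2m_1^2+\sigma_2^2m_2^2)\ge(\sigma_1+\sigma_2)^2m_1^2m_2^2.$$

Thus $(BC)^2=CB^\top BC$ has the same eigenspaces as $B^\top B$. The symmetric matrix $BC$ preserves these spaces, and $C$ is a positive scalar on each of them. It follows that $B=(BC)C^{-1}$ is symmetric and has at most one negative eigenvalue.

**Step 3: $B$ has no negative eigenvalue.** Choose a basis in which $B=\operatorname{diag}(b_i)$. Differentiating (14), the diagonal entries of $Z$ are

$$Z_i=\mathbb E\Big[\chi q^{-3/2}m_i^2\Big(1+\sum_jb_j(b_j-b_i)m_j^2\Big)\Big]-\gamma b_i\,\mathbb E\big[q^{-2}m_i^2\big]. \tag{16}$$

By (5), $|Z_i|\le\bar\lambda$, and $Z_i=\bar\lambda\operatorname{sign}b_i$ whenever $b_i\ne0$. If $b_i<0$, then all other $b_j$ are nonnegative, and (16) gives $Z_i>0$. This is a contradiction.

**Step 4: $B$ is scalar.** Suppose that $b_1=\max_jb_j>b_2=\min_jb_j\ge0$. Then $Z_1=\bar\lambda\ge Z_2$.

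On the other hand, each term of the inner sum in (16) is nonnegative for $i=2$ and nonpositive for $i=1$. Keep only the terms $j=1$ and $j=2$, respectively, and use $b_1\ge b_2$ in the term containing $\gamma$. This gives

$$\begin{aligned}
Z_2-Z_1\ge{}&\mathbb E\big[\chi q^{-3/2}(m_2^2-m_1^2)\big]+(b_1^2-b_2^2)\,\mathbb E\big[\chi q^{-3/2}m_1^2m_2^2\big]\\
&-\gamma b_2\,\mathbb E\big[q^{-2}(m_2^2-m_1^2)\big].
\end{aligned}$$

Applying (15) with $\alpha=3/2$ and $\alpha=2$,

$$Z_2-Z_1\ge(b_1^2-b_2^2)\,\mathbb E\Big[m_1^2m_2^2\,q^{-3}\Big(\chi(3+q)\sqrt q-4\gamma b_2\Big)\Big].$$

We have $q\ge1$, $\sqrt q>b_2|m|$ and $\varphi>\gamma\ge0$. Therefore

$$\chi(3+q)\sqrt q\ge\frac{4\varphi\sqrt q}{|m|}>4\gamma b_2.$$

It follows that $Z_2>Z_1$, a contradiction. Hence $B=\beta I$ with $\beta\ge0$.

**Step 5: the scale.** By symmetry and (16), $Z=z(\beta)I$, where

$$z(\beta)=\frac1K\,\mathbb E\Big[|m|\,(1+\beta^2|m|^2)^{-3/2}\big(\varphi-\gamma|\nu(\beta m)|\big)\Big].$$

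This function is continuous, positive and strictly decreasing, and it tends to zero. Also, $z(0)=\lambda_c/\sqrt{Lh}$. For $\lambda<\lambda_c$, (5) excludes $\beta=0$ and forces $z(\beta)=\bar\lambda$. This determines $\beta(\lambda)$ and gives its stated behavior.

**Step 6: the sign.** By (6), $G$ is a positive multiple of $\mathbb E[m\,r^\top J]$, where

$$r=D\nu(\beta m)\,(y-\gamma\nu(\beta m)).$$

This matrix commutes with all orthogonal matrices and has trace $D(\beta)$. It therefore equals $D(\beta)I/K$. If $D(\beta)\ne0$, Theorem 1 gives (8).

The value of $D(0)$ follows from $D\nu(0)=I$. For the other limit, use

$$D\nu(\beta m)=q^{-1/2}P+q^{-3/2}\hat m\hat m^\top,\qquad PJ\hat m=-P\Lambda\hat m.$$

These give

$$\begin{aligned}
\beta D(\beta)={}&-\mathbb E\big[\beta|m|\,q^{-1/2}\,\langle y,P\Lambda\hat m\rangle\big]\\
&+\mathbb E\big[\beta|m|\,q^{-3/2}\big(\langle y,\hat m\rangle-\gamma|\nu(\beta m)|\big)\langle\hat m,J\hat m\rangle\big].
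\end{aligned}$$

The factors $\beta|m|q^{-1/2}$ and $\beta|m|q^{-3/2}$ lie in $[0,1]$, and tend to 1 and 0, respectively. All other factors are bounded. Dominated convergence gives $\beta D(\beta)\to-\Delta$. ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** With $\rho=(1+s^2)^{-1/2}$, a region image has

$$m=\rho s\sum_jk_j\theta_j,\qquad\Lambda=\rho^3s^2\sum_jk_j\theta_j\theta_j^\top.$$

Hence $\varphi=a\,\mathbb E[k_0/|k|\mid m]>\gamma$, and Theorem 3 applies. Direct substitution gives

$$\Delta=a\rho^3s^2\,\mathbb E\Big[\frac{k_0}{|k|^3}\sum_{j\ge1}k_j^2\,(k_0-k_j)\Big]>0,$$

$$D(0)=a\rho s\,\mathbb E\big[k_0(\kappa-\rho^3s^2k_0)\big]>0.$$

Since $D$ is continuous, it is negative for large $\beta$ and positive for small $\beta$. By (8), $W$ is a negative multiple of $I$ for small $\lambda$, and a positive multiple for $\lambda$ near $\lambda_c$.

The limiting cosine score is $-1$ or $+1$, respectively, on the object, and 0 on the background. Proposition 1 and the uniform estimate $x_n^t=x_n+O(\varepsilon)$ complete the proof. ∎

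**Corollary 2.** Here $\varphi=a\langle\theta_0,\hat m\rangle>\gamma$. Split $m=m_o+m_b$ into the orthogonal contributions of the object and the background. They are eigenvectors of $\Lambda$, with eigenvalues

$$\mu_o=\frac{(1+(n_o-1)\zeta)\,s_o^2}{(N+1)(1+s_o^2)^{3/2}},\qquad\mu_b=\frac{s_b^2}{(N+1)(1+s_b^2)^{3/2}}.$$

Since $\theta_0\perp m_b$,

$$\Delta=a\,\langle\theta_0,\hat m\rangle\,\frac{|m_b|^2}{|m|^2}\,(\mu_o-\mu_b).$$

For small $\lambda$, Theorem 3 gives a limiting score of $-\operatorname{sign}(\Delta)\sqrt\zeta$ on the object and 0 on the background. We conclude as before. ∎

### A.7 Proof of Theorem 4 (The advantage of negative values)

**Item 1.** The class token stays in the span of the $\theta_j$, so write $c=\sum_j\alpha_j\theta_j$. Put

$$A=1+s^2+|c|^2,\qquad\varrho_j=(A+2s\alpha_j)^{-1/2}.$$

One step of (9) multiplies all $\alpha_j$ by a common factor that is at least 1, and then adds $v_t\,s\,k_j\varrho_j$ to $\alpha_j$. We claim that it preserves the convex cone

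$$0\le\alpha_j\le\alpha_0\le\frac{k_0}{k_j}\,\alpha_j\qquad(j\ge1). \tag{17}$$

Indeed, (17) implies $1\le\varrho_j^2/\varrho_0^2\le k_0/k_j$. Hence

$$1\le\frac{k_0\varrho_0}{k_j\varrho_j}\le\frac{k_0}{k_j},$$

so the added vector also lies in the cone. The initial vector is zero, so (17) holds at every layer. It gives $\alpha_j/\alpha_0\ge k_j/k_0$ whenever $c\ne0$, and therefore $\cos(c,\theta_0)\le k_0/|k|$.

If $c=0$, the object scores 1 and the background scores 0. Otherwise, all $\alpha_j$ are positive, and

$$\cos(s\theta_0+c,\theta_0)>\cos(c,\theta_0)>\cos(s\theta_j+c,\theta_0)\qquad(j\ge1).$$

The map is thus aligned at every layer.

**Item 2.** In terms of $z=-c$, recursion (9) is gradient descent with step $v$ on

$$F(z)=\sum_{n=0}^Np_n\sqrt{1+|z-x_n|^2}.$$

The output has the direction of $z$. Each step replaces $z$ by a convex combination of $z$ and the tokens, with positive weight on every token. The coordinate $z_0=\langle z,\theta_0\rangle$ therefore stays in $[0,s)$. Patch $n$ has score $\cos(z-x_n,\theta_0)$, which is negative on the object and nonnegative on the background. The map is inverted at every layer.

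The function $F$ is strictly convex and coercive, and its Hessian is at most $I$. The iterates thus converge to its unique minimizer, which we again denote by $z$. Stationarity gives $z=\sum_jz_j\theta_j$, where

$$z_j\propto k_j\,(A-2sz_j)^{-1/2},\qquad A=1+s^2+|z|^2, \tag{18}$$

with a common positive constant of proportionality.

If $z_j>z_0$, exchanging these two coordinates changes $F$ by

$$(k_0-k_j)\Big(\sqrt{A-2sz_j}-\sqrt{A-2sz_0}\Big)<0,$$

which is impossible. Equality $z_j=z_0$ contradicts (18). Hence $z_0>z_j$, and (18) gives $z_j/z_0<k_j/k_0$ for every $j\ge1$. It follows that $\cos(z,\theta_0)>k_0/|k|$.

Finally, $\nabla F(z)=0$ and $|\nu|\le1$ imply

$$k_0\,|\nu(z-s\theta_0)|\le1-k_0.$$

If $k_0>1/2$, this bounds $|z-s\theta_0|$ independently of $s$. Therefore $\cos(z,\theta_0)\to1$ as $s\to\infty$. ∎
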